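\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prb}{\operatorname{P}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\setB}{\mathcal{B}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\Z}{\mathrm{Z}}
\newcommand{\va}{\mathrm{a}}
\newcommand{\vb}{\mathrm{b}}
\newcommand{\vy}{\mathrm{y}}
\newcommand{\vz}{\mathrm{z}}
\newcommand{\rX}{\mathbf{X}}
\newcommand{\rth}{\boldsymbol{\theta}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\ldim}{\underline{\dim}_{\mathrm{B}}}
\newcommand{\hdim}{\dim_{\mathrm{H}}}

\title{A Short Proof of the Recovery Thresholds for Almost Lossless Matrix Completion}
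\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riegler, Stotz, and B\"olcskei proved that a random matrix lying with probability at least $1-\varepsilon$ in a bounded set $\setS$ can be decoded, with error probability at most $\varepsilon$, from $k$ generic linear measurements as soon as $k$ exceeds the lower Minkowski dimension of $\setS$. They proved the same for generic rank-one measurements. We give one short, self-contained proof of both theorems. The decoder goes through a fixed list of balls covering $\setS$, keeps those that are consistent with the measurements, and returns the limit of their centers. It is correct on $\setS$ whenever one explicit series converges, and this series has finite mean because $|x|^{-t}$ is integrable at the origin for $t<1$. No null space property is needed, a short moment computation replaces the concentration of measure inequality, and the decoder is measurable by construction. The same proof gives the later strengthening to Hausdorff dimension.
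\end{abstract}

\section{Introduction}
In matrix completion one wants to reconstruct a structured matrix from far fewer numbers than it has entries. Formally, an unknown $\X\in\R^{m\times n}$ is observed through
\begin{equation}\label{eq:model}
\vy=\Phi(\X)=(\langle\A_1,\X\rangle,\dots,\langle\A_k,\X\rangle)\tp\in\R^k
\end{equation}
with known measurement matrices $\A_i\in\R^{m\times n}$, and the question is how large $k$ has to be. The rank-one case $\A_i=\va_i\vb_i\tp$, studied in \cite{cazh15}, is of special interest because each measurement is then specified by only $m+n$ numbers.

Riegler, Stotz, and B\"olcskei \cite{rsb15}, building on the analog compression theory of Wu and Verd\'u \cite{wuve10}, treat random matrices of arbitrary distribution. They show that it is enough for $k$ to exceed the lower Minkowski dimension of a set that carries most of the probability, both for general and for rank-one $\A_i$. Their proof goes through a null space property: a set of dimension less than $k$ contains no nonzero element of the kernel of a generic $\Phi$. For general $\A_i$ this is taken from \cite{srb13}. For rank-one $\A_i$, the set is split according to rank and singular values, each piece is covered by small balls, and a concentration of measure inequality, that is, a bound on $\Prb[|\mathbf{a}\tp\Z\mathbf{b}|\le\delta]$, is derived by integration over Euclidean balls \cite[Lemmas 3--5]{rsb15}.

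Li, Lee, and Bresler \cite{llb16} simplify this argument and obtain stability from it. They retain the covering step and a concentration inequality with a logarithmic factor. Minkowski dimension is replaced by Hausdorff dimension in \cite[Thm.~3.1]{bgs20} for general measurements and in \cite[Thm.~2.1]{rksb23} for rank-one measurements. Both proofs again combine concentration inequalities with coverings to establish uniqueness.

A different route to uniqueness is taken by Alberti, Sanna, and Santacesaria \cite[Thm.~2.5, Rem.~2.6]{ass26}, whose results include bilinear measurements of $C^1$-parametrized classes. They solve the measurement equations locally for some coordinates of the measurement vectors, using the implicit function theorem, and bound the dimension of the set of solutions. This avoids concentration inequalities. In the present setting it calls instead for local charts and for a case distinction according to which of the vectors $\Z\vb_i$ vanish, where $\Z$ is the difference of two candidates.

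On either route, uniqueness is only the first step toward the theorems of \cite{rsb15}. One must still check that non-uniqueness, an event defined by a quantifier over a possibly uncountable set, is measurable (cf.\ \cite[Lemma~2.4]{bgs20}), and that $\Phi$ can be inverted measurably.

\emph{Contributions:} We prove the two theorems of \cite{rsb15} without first proving uniqueness. We write down a decoder and bound its successive errors by the terms of a single series, whose mean is then shown to be finite. The support set is not decomposed, and all ranks are treated at once. Only countable operations occur, so measurability is immediate. The tools are Tonelli's theorem and the fact that a linear form in a Gaussian vector is Gaussian.

What is new here is the proof; the statements are known, and the ingredients have precedents. Averaging a negative power of $\|\Phi(\Z)\|_2$ over $\Phi$ is the device of Kaufman's proof of Marstrand's projection theorem \cite{ka68}. Covers that contain every point infinitely often are a classical description of sets of zero Hausdorff measure \cite{ro70}. Searching a codebook for agreement with the measurements is the principle of the decoder of Jalali and Maleki \cite{jama16}. Exchanging the averages over $\Phi$ and over the unknown matrix is done as in \cite{rsb15}.

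\emph{Notation:} Deterministic matrices and vectors are set in roman type and random ones in boldface. The law of $\rX$ is $\mu_{\rX}$. We use the inner product $\langle\A,\X\rangle=\operatorname{tr}(\A\tp\X)$ and write $\|\cdot\|_2$ for the Euclidean norm of both vectors and matrices. The open ball in $\R^{m\times n}$ with center $\M$ and radius $\rho>0$ is $\setB(\M,\rho)$. A random vector or matrix is standard Gaussian if its entries are i.i.d.\ $\mathcal{N}(0,1)$. We set $0^{-t}=\infty$ for $t>0$ and abbreviate ``almost all'' by a.a.

\section{Almost lossless recovery}
We recall the setting of \cite{rsb15}. Throughout, $\rX$ is a random matrix in $\R^{m\times n}$, and nothing is assumed about its law.

\begin{dfn}
A decoder is a Borel measurable map $g:\R^k\to\R^{m\times n}$. Given $\Phi$ as in \eqref{eq:model}, it achieves error probability $\varepsilon$ if
\[
\Prb[g(\Phi(\rX))\neq\rX]\le\varepsilon.
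\]
\end{dfn}

\begin{dfn}
Let $\varepsilon\ge0$. An $\varepsilon$-support set of $\rX$ is a nonempty bounded set $\setS\subseteq\R^{m\times n}$ with $\Prb[\rX\in\setS]\ge1-\varepsilon$.
\end{dfn}

\begin{dfn}
For a nonempty bounded set $\setS\subseteq\R^{m\times n}$, let $N_\setS(\rho)$ be the least number of balls of radius $\rho$ that cover it. Its lower Minkowski dimension is
\[
\ldim(\setS)=\liminf_{\rho\to0}\frac{\log N_\setS(\rho)}{\log(1/\rho)}.
\]
\end{dfn}

\section{Main results}
The first theorem concerns unstructured measurements.

\begin{thm}[{\cite[Thm.~1]{rsb15}}]\label{th1}
Suppose that $\rX$ has an $\varepsilon$-support set $\setS$ with $\ldim(\setS)<k$. Then Lebesgue a.a.\ $(\A_1,\dots,\A_k)\in(\R^{m\times n})^k$ admit a decoder that achieves error probability $\varepsilon$.
\end{thm}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

\begin{rem}
The idea is as follows. A ball with center $\M$ and small radius $\rho$ that is far from $\X$ can agree with the measurements of $\X$ only if $\Phi$ shrinks $\M-\X$ to a length of order $\rho$. The ratio $\|\M-\X\|_2/\|\Phi(\M-\X)\|_2$ has bounded moments of every order $s<k$. Each ball therefore contributes an amount of order $\rho^s$ to the $s$th moment of the error, and the hypothesis on $\setS$ makes these contributions summable.
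\end{rem}

\begin{rem}\label{rem:hausdorff}
Boundedness and the condition $\ldim(\setS)<k$ serve only to provide, for some $s\in(0,k)$, finite or countable covers of $\setS$ by balls for which the sum of the $s$th powers of the radii is arbitrarily small. By the definition of Hausdorff dimension, such covers exist whenever $\hdim(\setS)<k$. The proof thus applies to every nonempty Borel set $\setS$, bounded or not, with $\Prb[\rX\in\setS]\ge1-\varepsilon$ and $\hdim(\setS)<k$. It needs $s<k$, so it does not reach the sets of dimension exactly $k$ and zero $k$-dimensional Hausdorff measure that are also allowed in \cite[Thm.~3.1]{bgs20}.
\end{rem}

\begin{rem}\label{rem:lowrank}
For $r\le\min(m,n)$, the matrices of rank at most $r$ form a finite union of smooth manifolds of dimension at most $(m+n-r)r$, so their Hausdorff dimension is at most this number. By Remark~\ref{rem:hausdorff}, a random matrix of rank at most $r$ can be decoded with error probability zero from $k>(m+n-r)r$ generic measurements.
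\end{rem}

\section{Rank-one measurements}
For $m,n\ge2$ the rank-one matrices form a Lebesgue null set, so Theorem~\ref{th1} says nothing about them. The threshold is nevertheless the same.

\begin{thm}[{\cite[Thm.~2]{rsb15}}]\label{th2}
Suppose that $\rX$ has an $\varepsilon$-support set $\setS$ with $\ldim(\setS)<k$. Then, for Lebesgue a.a.\ $(\va_1,\vb_1,\dots,\va_k,\vb_k)\in(\R^m\times\R^n)^k$, the matrices $\A_i=\va_i\vb_i\tp$ admit a decoder that achieves error probability $\varepsilon$.
\end{thm}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

\begin{rem}
Remarks~\ref{rem:hausdorff} and~\ref{rem:lowrank} extend Theorem~\ref{th2} in the same way. With $\varepsilon=0$, this gives \cite[Thm.~2.1(ii)]{rksb23}.
\end{rem}

\begin{rem}
The rank-one case costs only the additional computation \eqref{eq:rankone}. The reason is that, for Gaussian $\mathbf{a}$ and $\mathbf{b}$, the measurement $\mathbf{a}\tp\Z\mathbf{b}$ is distributed as a product of two independent factors. The probability that such a product is small has to be found by integration, which is the source of the logarithms in \cite{rsb15,llb16}. Its moments simply factor.
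\end{rem}

\section{Proofs of Theorems \ref{th1} and \ref{th2}}\label{sec:proofs}
We prove both theorems together. Let $\theta$ stand for $(\A_1,\dots,\A_k)$ in Theorem~\ref{th1} and for $(\va_1,\vb_1,\dots,\va_k,\vb_k)$ in Theorem~\ref{th2}, and let $\Phi_\theta$ be the corresponding map \eqref{eq:model}.

\emph{Choosing the balls:} Fix $d$ and $s$ with $\ldim(\setS)<d<s<k$. There are arbitrarily small $\rho$ with $N_\setS(\rho)\le\rho^{-d}$, and hence with $N_\setS(\rho)\rho^s\le\rho^{s-d}$. For each $j\ge1$ we can therefore cover $\setS$ by balls for which the $s$th powers of the radii sum to at most $2^{-j}$. List the balls of all these covers, keeping repetitions, as $\setB_l=\setB(\M_l,\rho_l)$, $l\ge1$. Then $\sum_l\rho_l^s\le1$, and every $\X\in\setS$ lies in $\setB_l$ for infinitely many $l$.

\emph{Constructing the decoder:} Fix $\theta$ and let $L$ be the operator norm of $\Phi_\theta$. Call an index $l$ \emph{consistent} with $\vy\in\R^k$ if
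\[
\|\Phi_\theta(\M_l)-\vy\|_2\le L\rho_l.
\]
Let $g_j(\vy)=\M_l$ for the least consistent $l\ge j$, and let $g_j(\vy)=0$ if there is none. Each $g_j$ is Borel, being constant on the sets of a countable Borel partition. Hence
\[
g(\vy)=\begin{cases}
\lim_{j\to\infty}g_j(\vy),&\text{if the limit exists}\\
0,&\text{otherwise}
\end{cases}
\]
is a decoder.

\emph{Bounding the error:} Put $R_\theta(0)=0$ and
\[
R_\theta(\Z)=\|\Z\|_2^s\,\|\Phi_\theta(\Z)\|_2^{-s}\in(0,\infty],\quad\Z\neq0,
\]
and consider the series
\[
T(\theta,\X)=\sum_{l\ge1}\rho_l^s\,R_\theta(\M_l-\X).
\]
We claim that
\begin{equation}\label{eq:claim}
\X\in\setS,\ \ T(\theta,\X)<\infty\quad\Longrightarrow\quad g(\Phi_\theta(\X))=\X.
\end{equation}
Indeed, let $\vy=\Phi_\theta(\X)$. Every $l$ with $\X\in\setB_l$ is consistent with $\vy$, so there are infinitely many consistent indices. Since $T(\theta,\X)<\infty$, all the values $R_\theta(\M_l-\X)$ are finite, and every consistent $l$ satisfies
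\begin{align}
\|\M_l-\X\|_2^s
&=\|\Phi_\theta(\M_l)-\vy\|_2^s\,R_\theta(\M_l-\X)\nonumber\\
&\le L^s\rho_l^s\,R_\theta(\M_l-\X).\label{eq:error}
\end{align}
The last expression is $L^s$ times the $l$th term of a convergent series, so it tends to zero. Thus $g_j(\vy)\to\X$, which proves \eqref{eq:claim}.

\emph{Finishing the proofs:} Let $\rth$ be standard Gaussian. The function $T$ is nonnegative and jointly Borel. By Tonelli's theorem and Lemma~\ref{lem:moment} below,
\[
\E\Big[\int T(\rth,\X)\,\mathrm{d}\mu_{\rX}(\X)\Big]\le C\sum_{l\ge1}\rho_l^s\le C.
\]
As the Gaussian density is positive everywhere, the inner integral is finite for Lebesgue a.a.\ $\theta$. For each such $\theta$ we have $T(\theta,\rX)<\infty$ with probability one, and \eqref{eq:claim} yields
\[
\Prb[g(\Phi_\theta(\rX))\neq\rX]\le\Prb[\rX\notin\setS]\le\varepsilon.
\]
This proves both theorems.\qed

\begin{lem}\label{lem:moment}
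Let $0<s<k$ and let $\rth$ be standard Gaussian. In both measurement models there is a $C<\infty$ such that $\E[R_{\rth}(\Z)]\le C$ for all $\Z\in\R^{m\times n}$.
\end{lem}
\begin{proof}
Since $R_\theta(0)=0$ and $R_\theta$ is invariant under scaling, we may assume that $\|\Z\|_2=1$. Let $t=s/k$ and
\[
c=\frac{1}{\sqrt{2\pi}}\int_{\R}|x|^{-t}e^{-x^2/2}\,\mathrm{d}x,
\]
which is finite because $t<1$. If $\mathbf{u}$ is a standard Gaussian vector and $\mathrm{v}$ is fixed, then $\mathbf{u}\tp\mathrm{v}$ has law $\mathcal{N}(0,\|\mathrm{v}\|_2^2)$, so
\begin{equation}\label{eq:gauss}
\E\big[|\mathbf{u}\tp\mathrm{v}|^{-t}\big]=c\,\|\mathrm{v}\|_2^{-t}.
\end{equation}
The norm of a vector is at least the modulus of each entry, and the $k$ entries of $\Phi_{\rth}(\Z)$ are i.i.d. Therefore
\[
\E[R_{\rth}(\Z)]\le\E\Big[\prod_{i=1}^k|\langle\mathbf{A}_i,\Z\rangle|^{-t}\Big]
=\Big(\E\big[|\langle\mathbf{A}_1,\Z\rangle|^{-t}\big]\Big)^k.
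\]
For unstructured measurements, \eqref{eq:gauss} in $\R^{mn}$ shows that the right-hand side equals $c^k$.

For $\mathbf{A}_1=\mathbf{a}\mathbf{b}\tp$ we have $\langle\mathbf{A}_1,\Z\rangle=\mathbf{a}\tp\Z\mathbf{b}$. Pick a row $\vz\tp$ of $\Z$ with $\|\vz\|_2\ge m^{-1/2}$, and note that $\vz\tp\mathbf{b}$ is an entry of $\Z\mathbf{b}$. Applying \eqref{eq:gauss} first to $\mathbf{a}$, conditionally on $\mathbf{b}$, and then to $\mathbf{b}$, we get
\begin{align}
\E\big[|\mathbf{a}\tp\Z\mathbf{b}|^{-t}\big]
&=c\,\E\big[\|\Z\mathbf{b}\|_2^{-t}\big]\nonumber\\
&\le c\,\E\big[|\vz\tp\mathbf{b}|^{-t}\big]
=c^2\|\vz\|_2^{-t}\le c^2m^{t/2}.\label{eq:rankone}
\end{align}
Hence $C=c^{2k}m^{s/2}$ works in this case.
\end{proof}

\begin{rem}
The null space properties \cite[Lemmas 2 and 3]{rsb15} and \cite[Prop.~2.1]{rksb23} were not used, but they follow from the argument. Choose the balls for any nonempty set $\setS$ of lower Minkowski or Hausdorff dimension less than $k$. By Lemma~\ref{lem:moment}, $T(\theta,0)<\infty$ for a.a.\ $\theta$. For such a $\theta$, suppose that $\Z\in\setS$ and $\Phi_\theta(\Z)=0$. The infinitely many $l$ with $\Z\in\setB_l$ are consistent with $\vy=0$. Along these indices, $\M_l\to0$ by \eqref{eq:error} with $\X=0$ (that inequality does not require $\X\in\setS$), while $\M_l\to\Z$ because $\rho_l\to0$. Hence $\Z=0$.
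\end{rem}

\end{document}
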